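# The Query Complexity of Adaptive Submodular Maximization: Linear for Matroids, Superlinear for $p$-Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which constraints admit linear-time policies for maximizing an adaptive monotone and adaptive submodular function on $n$ items. For every $p$-extendible system, we give a policy with approximation ratio $\frac{1-\epsilon}{p+1}$ that makes $O(\frac n\epsilon\log\frac p\epsilon)$ value and independence queries in expectation. In particular, the ratio $1/2-\epsilon$ is attainable in linear time for every matroid. We then prove that no such result holds for general $p$-systems. For every $p>1$, any constant ratio requires $\Omega(n\log n)$ value queries, which is tight. The extra factor is specific to the adaptive setting: in the non-adaptive setting, we obtain the ratio $\frac{1-\epsilon}{p+1}$ in linear time for every $p$-system.

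## 1. Introduction

Many selection problems in learning, marketing and sensing amount to maximizing a monotone submodular function over a family of feasible sets. The greedy algorithm has ratio $1/(p+1)$ when this family is a $p$-system (Fisher et al. 1978), and matroids are the case $p=1$. With $n$ items and solutions of size $r$, it evaluates $O(nr)$ marginal utilities. Decreasing thresholds reduce this to $O(n\log n)$ for fixed accuracy (Badanidiyuru and Vondrák 2014). The logarithm has been removed for a cardinality constraint (Mirzasoleiman et al. 2015), for matroids with a constant ratio (Chakrabarti and Kale 2015, Balkanski et al. 2024), and for partition matroids with ratio $1-1/e-\epsilon$ (Ganz Rozenman et al. 2026). Terao (2026) attains the latter ratio for all matroids with $n\operatorname{polylog}n$ queries. These matroid algorithms all revise earlier choices.

Revision is impossible in the adaptive model of Golovin and Krause (2011a), where the state of an item is seen only after the item has been selected for good. Adaptive greedy still has ratio $1/(p+1)$ on $p$-systems, using $O(nr)$ evaluations (Golovin and Krause 2011b). The work closest to ours is that of Tang (2020a), who gave the first linear-time policies. With $O(n\log\frac1\epsilon)$ evaluations, they achieve $1-1/e-\epsilon$ under a cardinality constraint and about $0.19$ under a partition matroid. The second result assumes a stronger property, full adaptive submodularity. Tang left general matroids open. We settle that question and find where linear time stops being possible.

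* For every $p$-extendible system, the greedy ratio is attainable up to a factor $1-\epsilon$ with $O(\frac n\epsilon\log\frac p\epsilon)$ queries (Theorem 1). This covers all matroids, matroid intersections and matchings. Full adaptive submodularity is not needed, although the dependence on $\epsilon$ is worse than Tang's.
* In the non-adaptive setting, the same holds for every $p$-system (Theorem 2). We know of no earlier linear-time algorithm with this guarantee.
* In the adaptive setting, a constant ratio for $p$-systems takes $\Theta(n\log n)$ value queries for every fixed $p>1$ (Theorem 3). The lower bound allows $2^{\sqrt n}$ independence queries, and value queries about arbitrary hypothetical observations.

Threshold greedy is slow when most items have to be re-evaluated at each of $\log n$ scales of utility. Our policy first selects a small random *seed*, after which a typical item matters at only a constant number of scales. In an extendible system the seed blocks little of the optimal solution. In a $p$-system, by contrast, items selected at one scale can block the valuable items of all higher scales, and then every scale must be searched separately.

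We use several known ideas. Thresholds and lazy evaluation are due to Badanidiyuru and Vondrák (2014) and Minoux (1978). Filtering items against a solution computed on a sample goes back to Karger et al. (1995) and Kumar et al. (2015). Buchbinder et al. (2017) reduce marginal utilities by a randomized preliminary phase, and Feldman et al. (2017) subsample greedy in extendible systems. Our hard prior is the secret sharing scheme of Shamir (1979).

*Remark:* A separate line of work bounds the number of rounds in which a policy observes states (Esfandiari et al. 2021). We place no limit on rounds, so our lower bound applies to fully sequential policies. Tang (2020a) also notes that an adaptive policy cannot try several guesses of the optimal value in parallel. Our policy uses no such guess.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$, $S+e=S\cup\{e\}$, $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$. For weights $c$ on items, $c(S)=\sum_{e\in S}c(e)$.

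### 2.1. Items and States

There is a set $E$ of $n$ items and a set $O$ of states. A realization is a map $\phi:E\to O$, and the true realization $\Phi$ is drawn from a known prior. The restriction $\phi_S$ of $\phi$ to $S\subseteq E$ is a partial realization with domain $S$. We only consider partial realizations of positive probability. The utility is a function $f:2^E\times O^E\to\mathbb R_{\ge0}$. For a partial realization $\psi$ with domain $S$, let
$$\Delta(e\mid\psi)=\mathbb E\big[f(S+e,\Phi)-f(S,\Phi)\mid \Phi_S=\psi\big].$$

### 2.2. Constraints, Policies and Problem Formulation

The constraint is a downward-closed family $\mathcal I\subseteq2^E$ of *independent* sets. Items that belong to no independent set are deleted in advance. For $S\in\mathcal I$, let $\operatorname{cl}(S)=S\cup\{e:S+e\notin\mathcal I\}$.

**Definition 1 ($p$-System).** $\mathcal I$ is a $p$-system if $|T|\le p|S|$ for all $S,T\in\mathcal I$ with $T\subseteq\operatorname{cl}(S)$. Equivalently, the maximal independent subsets of any set differ in size by a factor of at most $p$.

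**Definition 2 ($p$-Extendible System; Mestre 2006).** $\mathcal I$ is $p$-extendible if, whenever $S\subseteq T\in\mathcal I$ and $S+e\in\mathcal I$, there is $Y\subseteq T\setminus S$ with $|Y|\le p$ and $(T\setminus Y)+e\in\mathcal I$.

Let $\mathcal I$ be $p$-extendible and let $S,T\in\mathcal I$. Inserting the items of $S\setminus T$ into $T$ one at a time, never deleting an item of $S$, gives a set $T'\in\mathcal I$ with
$$S\subseteq T'\subseteq S\cup T,\qquad |T\setminus T'|\le p|S\setminus T|.\tag{1}$$
If $T\subseteq\operatorname{cl}(S)$, then $T'=S$, and so
$$|T\setminus S|\le p|S\setminus T|.\tag{2}$$
In particular, $p$-extendible systems are $p$-systems. For $p=1$, both classes are exactly the matroids.

A policy $\pi$ selects items one at a time and observes the state of each. The selected set $A$ must remain independent. The expected utility of $\pi$ is $f_{avg}(\pi)=\mathbb E f(A,\Phi)$, and $\pi^{opt}$ is a deterministic policy that maximizes it.

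An algorithm accesses the instance through two oracles. A *value query* returns $\Delta(e\mid\psi)$ for any $e$ and $\psi$, as in Tang (2020a,b). An *independence query* tests whether a set belongs to $\mathcal I$. Time is measured by the number of queries.

### 2.3. Adaptive Submodularity and Monotonicity

**Definition 3 (Golovin and Krause 2011a).** The function $f$ is adaptive monotone if $\Delta(e\mid\psi)\ge0$ for all $e$ and $\psi$. It is adaptive submodular if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi'$ extends $\psi$.

Both properties are assumed throughout. If $\pi$ selects $e_1,e_2,\dots$, its *gain* is
$$G(\pi)=f_{avg}(\pi)-\mathbb Ef(\emptyset,\Phi)=\mathbb E\sum_t\Delta\big(e_t\mid\Phi_{\{e_1,\dots,e_{t-1}\}}\big).\tag{3}$$
Let $\mathrm{OPT}=G(\pi^{opt})$. Since $f\ge0$, an approximation ratio for $G$ implies the same ratio for $f_{avg}$.

Let $S^*$ be the set selected by $\pi^{opt}$. For $o\in S^*$, let $S^*_o$ be the set selected before $o$, and put $w_o(S)=\Delta(o\mid\Phi_{S\cup S^*_o})$. Then
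$$\mathbb E\sum_{o\in S^*}w_o(\emptyset)=\mathrm{OPT},\qquad w_o(S)\le\min\{w_o(\emptyset),\Delta(o\mid\Phi_S)\}.\tag{4}$$
Running $\pi$ and then $\pi^{opt}$ from a fresh start selects the same set as running them in the opposite order. By (3) and adaptive monotonicity, the output $A$ of any policy $\pi$ therefore satisfies
$$\mathrm{OPT}\le G(\pi)+\mathbb E\sum_{o\in S^*}w_o(A).\tag{5}$$

## 3. Seeded Threshold Greedy Policy

The policy $\pi^{stg}$ runs two procedures. We state them for abstract nonnegative weights that never increase over time, because Section 4 reuses them.

Algorithm 1 draws $n$ random items and grows an independent set $Z$ from those that pass a threshold. The threshold is halved when acceptances become rare. At level $i$, the counter $N_i$ records draws and $h_i$ records acceptances.

> **Algorithm 1: Sampling** (weights $u$)
>
> 1. Set $Z=\emptyset$, $i=1$, $N_1=h_1=0$ and $\tau_1=\max_eu(e)$.
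> 2. Repeat $n$ times:
>    * If $N_i^2\ge n(h_i+1)$, start a new level: set $\tau_{i+1}=\tau_i/2$ and $N_{i+1}=h_{i+1}=0$, and increase $i$.
>    * Draw $e\in E$ uniformly at random and increase $N_i$.
>    * If $e\notin\operatorname{cl}(Z)$ and $u(e)\ge\tau_i$, add $e$ to $Z$, increase $h_i$, and call $\mathrm{Accept}(e)$.

We may assume $\tau_1>0$, since otherwise $\mathrm{OPT}=0$ in our applications. Let $\ell$ be the last level, $Z_i$ the set $Z$ at the end of level $i$, and $\bar u$ the final weights. The *price* $\rho(e)$ is $\tau_i$ for the least $i$ with $e\in\operatorname{cl}(Z_i)$, or $\tau_\ell$ if there is no such $i$. Prices are never computed. The sets $\operatorname{cl}(Z_i)$ are nested, so one independence query compares $\rho(e)$ with any given number.

Algorithm 2 is lazy threshold greedy, except that it gives up on an item once the threshold is far below the item's price.

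> **Algorithm 2: Thresholding** (initial set $D$, weights $v\le\bar u$, parameters $\epsilon,\beta$)
>
> 1. Set $A=D$. Make every $e\notin D$ a candidate, and store $\tilde v(e)=v(e)$.
> 2. For $\theta=\tau_1,(1-\epsilon)\tau_1,(1-\epsilon)^2\tau_1,\dots$, as long as $\theta\ge\beta\tau_\ell$, examine each candidate $e$ with $\tilde v(e)\ge\theta$:
>    * If $e\in\operatorname{cl}(A)$ or $\theta<\beta\rho(e)$, discard $e$.
>    * Otherwise update $\tilde v(e)=v(e)$. If still $\tilde v(e)\ge\theta$, move $e$ from the candidates to $A$.

In $\pi^{stg}$, both $u(e)$ and $v(e)$ equal $\Delta(e\mid\psi)$, where $\psi$ is the current observation. The call $\mathrm{Accept}(e)$ selects $e$ with probability $\delta$, using a fresh coin. The items selected in this way form the seed $D\subseteq Z$. Algorithm 2 starts from $D$ and selects every item that it moves to $A$. We set
$$\delta=\frac{\epsilon}{p^3},\qquad\beta=\frac{\epsilon\delta}{3(p+8)}.$$

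**Theorem 1.** *Let $\mathcal I$ be $p$-extendible and let $0<\epsilon\le1/4$. Then $\pi^{stg}$ has approximation ratio $\frac{1-3\epsilon}{p+1}$ and makes $O(\frac n\epsilon\log\frac p\epsilon)$ value and independence queries in expectation.*

*Proof:* We use three lemmas. The first shows that prices are small on every independent set, while a typical weight is not far above its price. Let $W=\sum_i\tau_ih_i$.

**Lemma 1.** *In any $p$-system, Algorithm 1 satisfies:*

*(a) $\rho(T)\le(p+8)(W+2\tau_1)$ for every $T\in\mathcal I$;*

*(b) $\mathbb E\sum_{e\in E}\log_2^+\big(\bar u(e)/\rho(e)\big)\le5n$.*

*Proof:* (a) Just before the last draw of level $i$, the level had not ended. Hence $(N_i-1)^2<n(h_i+1)$, and so $N_i\le2\sqrt{n(h_i+1)}$. Since $\sum_iN_i=n$, the Cauchy–Schwarz inequality gives
$$n^2\le4n\Big(\sum_i\tau_i(h_i+1)\Big)\Big(\sum_i\frac1{\tau_i}\Big)\le4n\,(W+2\tau_1)\,\frac2{\tau_\ell}.$$
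Thus $n\tau_\ell\le8(W+2\tau_1)$.

For $\tau_\ell<y\le\tau_1$, let $i$ be the last level with $\tau_i\ge y$. Every item of price at least $y$ lies in $\operatorname{cl}(Z_i)$. So $T$ contains at most $p|Z_i|=p\sum_{j:\tau_j\ge y}h_j$ such items. Integrating over $y$ gives $\rho(T)\le n\tau_\ell+pW$, which proves (a).

(b) Call an item *live* if it would be accepted if drawn now. Within a level, the set of live items can only shrink. Let $a_i$ be the fraction of items that are live at the end of level $i$.

Give the $t$-th acceptance of each level a reward of $1/\sqrt t$. Level $i$ collects at most $2\sqrt{h_i}$. On every execution, the conditional expected reward of each draw of level $i$, given the past, is at least $a_i/\sqrt{h_i+1}$, where $h_i$ denotes the final count. Summing over the $n$ draws,
$$\mathbb E\sum_i\frac{a_iN_i}{\sqrt{h_i+1}}\le2\,\mathbb E\sum_i\sqrt{h_i}.$$
For $i<\ell$ we have $\sqrt{h_i+1}\le N_i/\sqrt n$, and also $h_\ell\le n$. The left side is therefore at least $\sqrt n\,\mathbb E\sum_{i<\ell}a_i$, and the right side is at most $4\sqrt n$. Hence $\mathbb E\sum_{i<\ell}a_i\le4$.

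If $\rho(e)<\tau_i\le\bar u(e)$, then $i<\ell$ and $e$ is live at the end of level $i$. Since $\bar u(e)\le\tau_1$, there are at least $\log_2^+(\bar u(e)/\rho(e))-1$ such levels. Summing over $e$ proves (b). $\Box$

The second lemma is the usual greedy bound, with an error term for the prices. Let $\gamma(a)$ be the weight of $a\in A\setminus D$ when it is added, and let $\bar v$ be the final weights.

**Lemma 2.** *Let $T\subseteq E\setminus D$ satisfy $T\cup D\in\mathcal I$. Suppose that $\mathcal I$ is $p$-extendible, or that $\mathcal I$ is a $p$-system and $D=\emptyset$. Then*
$$(1-\epsilon)\,\bar v(T)\le p\,\gamma(A\setminus D)+\beta\rho(T).$$

*Proof:* Every independent set $A'\supseteq D$ satisfies
$$|T\cap\operatorname{cl}(A')|\le p|A'\setminus D|.\tag{6}$$
For $D=\emptyset$ this is Definition 1. In the extendible case, apply (2) to $A'$ and $D\cup(T\cap\operatorname{cl}(A'))$, and add $|T\cap A'|$ to both sides.

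For $y>0$, let $T_y=\{e\in T:\beta\rho(e)\le y<(1-\epsilon)\bar v(e)\}$, and suppose that $T_y\ne\emptyset$. Let $\theta$ be the smallest number of the form $(1-\epsilon)^t\tau_1$, with $t\ge0$ an integer, that is at least $y$. Then $\beta\rho(e)\le\theta<\bar v(e)$ for all $e\in T_y$. So the pass with threshold $\theta$ takes place, and no item of $T_y$ has been discarded because of its price when that pass ends.

Let $A'$ be the solution at that moment. Every item of $T_y$ has been added or found to be blocked, so $T_y\subseteq\operatorname{cl}(A')$. Every $a\in A'\setminus D$ has $\gamma(a)\ge y$. By (6),
$$|T_y|\le p\,|\{a\in A\setminus D:\gamma(a)\ge y\}|.$$
Integrating over $y$ proves the lemma. $\Box$

The third lemma shows that the seed blocks little weight. Later items of $Z$ are allowed to depend on earlier coins.

**Lemma 3.** *Let $\mathcal I$ be $p$-extendible. Suppose that an independent set $Z$ is built one item at a time, and each new item joins $D$ with probability $\delta$ by a fresh coin. For any $T\in\mathcal I$ and weights $c\ge0$ fixed in advance, there is a random set $T'\subseteq T$ with $T'\cup D\in\mathcal I$ and*
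$$\mathbb E\,c(T\setminus T')\le\delta p^3c(T).$$

*Proof:* Write $Z=\{z_1,\dots,z_m\}$ in order of arrival, and let $D_t$ be the set $D$ after step $t$.

Fix $P\subseteq T$. We maintain $R_t\in\mathcal I$ with $D_t\subseteq R_t\subseteq P\cup D_t$, starting from $R_0=P$. Call step $t$ *dangerous* if $R_{t-1}+z_t\notin\mathcal I$. If $z_t$ does not join $D$, put $R_t=R_{t-1}$ and $Y_t=\emptyset$. If it does, put $R_t=(R_{t-1}\setminus Y_t)+z_t$. Here $Y_t=\emptyset$ unless the step is dangerous, in which case Definition 2 provides $Y_t\subseteq R_{t-1}\setminus D_{t-1}$ of size at most $p$.

A removed item can return only as a member of $D$, and then it is never removed again. Therefore
$$|R_m\setminus D|+\sum_t|Y_t|\le|P|.\tag{7}$$

We count the dangerous steps by going backward in time. By (1), we can turn $Z$ into an independent set $B_m\supseteq R_m$ while deleting at most $p|R_m\setminus D|$ items. For $t=m,\dots,1$, we can likewise turn $B_t$ into an independent set $B_{t-1}\supseteq R_{t-1}$ while deleting at most $p|Y_t|$ items. By (7), at most $p|P|$ items are deleted in total. If step $t$ is dangerous, then $z_t\notin B_{t-1}$, so $z_t$ was deleted. Hence every execution has at most $p|P|$ dangerous steps.

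Whether a step is dangerous is known before its coin is tossed. Writing $R=R_m$, we get
$$\mathbb E|P\setminus R|\le\mathbb E\sum_t|Y_t|\le\delta p^2|P|.\tag{8}$$

Now scan $T$ in nonincreasing order of $c$. Starting from $D$, add each item that keeps the set independent. Let $T'$ be the part of $T$ in the resulting set. Take $P$ to be a prefix of this order, and let $H$ be the set obtained after scanning $P$. Both $H$ and $R$ lie between $D$ and $D\cup P$, and $R\subseteq\operatorname{cl}(H)$. By (2),
$$|P\setminus T'|=|R\setminus H|+|P\setminus(R\cup H)|\le p|H\setminus R|+|P\setminus(R\cup H)|\le p|P\setminus R|.$$
With (8), this gives $\mathbb E|P\setminus T'|\le\delta p^3|P|$ for every prefix $P$. The lemma follows because $c$ is a nonnegative combination of indicators of prefixes. $\Box$

We return to the theorem and first count queries. Algorithm 1 and the first line of Algorithm 2 use $O(n)$ queries, and each examination uses at most three. An item $e$ is examined only at thresholds $\theta\le\bar u(e)$. All its examinations except the last have $\theta\ge\beta\rho(e)$. It is thus examined at most
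$$2+\frac1\epsilon\Big(\ln\frac1\beta+\ln^+\frac{\bar u(e)}{\rho(e)}\Big)$$
times. By Lemma 1(b), the expected total is $O(\frac n\epsilon\log\frac1\beta)=O(\frac n\epsilon\log\frac p\epsilon)$.

For the ratio, let $G=G(\pi^{stg})$. An item accepted at level $i$ is selected with probability $\delta$, and it then contributes at least $\tau_i$ to (3). Hence $\delta\,\mathbb EW\le G\le\mathrm{OPT}$. Also $\tau_1\le\mathrm{OPT}$. Lemma 1(a) gives
$$\beta\,\mathbb E\max_{T\in\mathcal I}\rho(T)\le\beta(p+8)\Big(\frac1\delta+2\Big)\mathrm{OPT}\le\epsilon\,\mathrm{OPT}.\tag{9}$$

Conditioned on $\Phi$, the set $S^*$ and the weights $c(o)=w_o(\emptyset)$ are fixed. Let $T'\subseteq S^*$ be given by Lemma 3. Using (4), (5) and $w_o(A)=0$ for $o\in D$, we obtain
$$\mathrm{OPT}-G\le\mathbb E\,c(S^*\setminus T')+\mathbb E\,\bar v(T'\setminus D)\le\epsilon\,\mathrm{OPT}+\mathbb E\,\bar v(T'\setminus D).$$
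By (3), $\mathbb E\,\gamma(A\setminus D)\le G$. Lemma 2 and (9) now yield
$$(1-\epsilon)\big((1-\epsilon)\mathrm{OPT}-G\big)\le pG+\epsilon\,\mathrm{OPT}.$$
Hence $(p+1)G\ge(1-3\epsilon)\mathrm{OPT}$. $\Box$

*Remark:* The query bound can be made worst-case. The bound on the expectation holds conditioned on any realization. If we halt after $1/\epsilon$ times that many queries, the policy is cut off with probability at most $\epsilon$ for each realization. On that event we use $w_o(A)\le w_o(\emptyset)$ in (5), and the ratio becomes $\frac{1-4\epsilon}{p+1}$.

## 4. General $p$-Systems

On any $p$-system, we can skip the seed and run Algorithm 2 with $D=\emptyset$, $\beta=\epsilon$, and all prices and $\tau_\ell$ set to $\tau_1/n$. This is ordinary threshold greedy. By Lemma 2 and (5), it has ratio $\frac{1-2\epsilon}{p+1}$, and it makes $O(\frac n\epsilon\log\frac n\epsilon)$ queries. We show that the factor $\log n$ can be removed in the non-adaptive setting, but not in the adaptive one.

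### 4.1. A Linear-Time Non-Adaptive Algorithm

In this subsection, $f$ is a monotone submodular set function, normalized so that $f(\emptyset)=0$, and $S^*$ is an optimal set. We write $f(T\mid S)=f(S\cup T)-f(S)$, and a value query returns $f(e\mid S)$. A seed can now be evaluated without being selected.

Let $m=\lceil1/\epsilon\rceil$, and keep sets $D_1,\dots,D_m$, initially empty. Run Algorithm 1 with $u(e)=\max_{i\in[m]}f(e\mid D_i)$. The call $\mathrm{Accept}(e)$ freezes $u(e)$ at its current value and adds $e$ to a set $D_i$ that attains the maximum. Then run Algorithm 2 with
$$D=\emptyset,\qquad v(e)=\min\{\bar u(e),f(e\mid A)\},\qquad\beta=\frac{\epsilon}{(p+8)(m+2)}.$$

**Theorem 2.** *For every $p$-system and $0<\epsilon\le1/4$, this algorithm always returns $A\in\mathcal I$ with $f(A)\ge\frac{1-3\epsilon}{p+1}\mathrm{OPT}$. It makes $O(\frac n\epsilon\log\frac p\epsilon)$ queries in expectation.*

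*Proof:* Running Algorithm 1 and computing $\bar u$ take $O(mn)$ queries. The remaining queries are counted as in Theorem 1.

The sets $D_i$ partition $Z$, so they are independent, and $W\le\sum_if(D_i)\le m\,\mathrm{OPT}$. Also $\gamma(A)\le f(A)$. Lemmas 1(a) and 2 give
$$(1-\epsilon)\,\bar v(T)\le pf(A)+\epsilon\,\mathrm{OPT}\qquad\text{for all }T\in\mathcal I.\tag{10}$$

By submodularity, $f(e\mid A\cup D_i)\le\bar v(e)$ for all $e$ and $i$. Adding the items of $D_i$ in their order of acceptance also shows that $f(D_i\mid A)\le\bar v(D_i)$. Hence
$$\mathrm{OPT}\le f(A\cup D_i\cup S^*)\le f(A)+\bar v(D_i)+\bar v(S^*).$$
Averaging over $i$ gives $\mathrm{OPT}-f(A)\le\epsilon\,\bar v(Z)+\bar v(S^*)$. Apply (10) to $Z$ and to $S^*$, and use $\frac{1-\epsilon}{1+\epsilon}\ge1-2\epsilon$. The result is
$$(1-2\epsilon)\big(\mathrm{OPT}-f(A)\big)\le pf(A)+\epsilon\,\mathrm{OPT},$$
which implies the claim. $\Box$

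### 4.2. Hard Adaptive Instances

Our instances have $L=\Theta(\log n)$ scales of equal worth. After $s_j$ selections, the policy learns the name of the class of items that is valuable at scale $j$. Locating the members of that class takes $\Omega(n)$ value queries. If the policy postpones this search until the next name is revealed, its own selections block most of the class.

**Parameters.** Fix a constant $\epsilon\le1/24$ that is a power of $1/2$, and let $n$ be a sufficiently large power of two. Let $s_1$ be the least power of two that is at least $n^{0.7}$, and let $s_{j+1}=32s_j/\epsilon^2$. Let $L$ be the largest integer with $s_{L+1}\le n^{0.8}$, and put $r=s_{L+1}$. Then $L=\Theta(\log n)$. For $j\in[L]$, define
$$k_j=\frac{s_j}\epsilon,\qquad m_j=\frac n{k_j},\qquad g_j=\frac{s_{j+1}}4=\frac{8k_j}\epsilon,\qquad x_j=\frac{\epsilon s_j}4,\qquad y_j=\frac{g_jx_j}n.$$
Note that $m_j\ge n^{0.2}$ and $y_j\ge n^{0.4}$.

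**Prior.** Identify the items with distinct nonzero elements of the field $\mathbb F$ of order $2n$. Independently for each $j\in[L]$, draw a uniformly random polynomial $P_j$ over $\mathbb F$ of degree less than $s_j$. The state of $e$ is $(P_1(e),\dots,P_L(e))$. The *key* $K_j$ is the image of $P_j(0)$ under a fixed map $\mathbb F\to[m_j]$ with fibers of equal size. By interpolation, any $s_j$ states determine $K_j$. Given fewer than $s_j$ states, $K_j$ is uniform.

**Hidden data.** The following objects are drawn independently of each other and of $\Phi$. They specify the instance and are visible only through the oracles.

* Each item has a uniform label $\lambda_j(e)\in[m_j]$ for each $j\in[L]$. The *class* $C_{j,\kappa}$ is $\{e:\lambda_j(e)=\kappa\}$.
* Each pair $(j,\kappa)$ has a family $\mathcal X_{j,\kappa}$ of $\lceil\exp(3y_j)\rceil$ sets. Each set consists of the outcomes of $x_j$ independent uniform draws from $E$.

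A set *closes* the pair $(j,\kappa)$ if it meets every member of $\mathcal X_{j,\kappa}$.

**Utility.** Define
$$f(S,\Phi)=\sum_{j=1}^L\frac{\min\{|S|,s_j\}+|S\cap C_{j,K_j}|}{k_j}.$$
This is monotone and submodular for each realization. If $\psi$ has domain $S$ and $e\notin S$, then
$$\Delta(e\mid\psi)=\sum_{j:\,|S|<s_j}\frac{1+1/m_j}{k_j}+\sum_{j:\,|S|\ge s_j}\frac{\mathbf 1[\lambda_j(e)=K_j(\psi)]}{k_j},\tag{11}$$
where $K_j(\psi)$ is the key determined by $\psi$. The term of each scale is nonnegative and cannot increase when $\psi$ is extended. So $f$ is adaptive monotone and adaptive submodular.

**Constraint.** A set $S$ is independent if:

* **(I1)** $|S|\le r$;
* **(I2)** $\sum_\kappa\big(|S\cap C_{j,\kappa}|-s_j\big)^+\le k_j$ for every $j$;
* **(I3)** $|S\cap C_{j,\kappa}|\le s_j$ for every pair $(j,\kappa)$ that $S$ closes.

This family is downward closed. By (I2), each scale contributes at most $1+2\epsilon$ to the utility of an independent set, so that utility is at most $2L$.

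**Lemma 4.** *With probability $1-o(1)$, the hidden data are* good*, meaning that:*

* **(G1)** *$|C_{j,\kappa}|\ge k_j/2$ for all $j,\kappa$;*
* **(G2)** *$|C_{i,\kappa'}\cap C_{j,\kappa}|\le2k_ik_j/n$ for all $i\ne j$ and all $\kappa,\kappa'$;*
* **(G3)** *no set of size at most $g_j$ closes a pair $(j,\kappa)$.*

The proof is in the Appendix.

**Lemma 5.** *For good data, $\mathcal I$ is a $(1+\epsilon)$-system.*

*Proof:* Let $S,T\in\mathcal I$ with $T\subseteq\operatorname{cl}(S)$. By (I1), we may assume $|S|<r$. Call a class $C_{j,\kappa}$ *full* if it contains at least $s_j$ items of $S$. Let $t_j$ be the number of full classes of scale $j$, and let $F_j$ be their union. Then $t_js_j\le|S\cap F_j|$.

Let $J$ be the set of scales $j$ for which $|S|\ge g_j$ or $S$ satisfies (I2) with equality. Put
$$F=\bigcup_{j\in J}F_j,\qquad\sigma=\sum_{j\in J}|S\cap F_j|.$$
For $i\ne j$, (G2) gives $|F_i\cap F_j|\le2t_it_jk_ik_j/n\le2|S|^2/(\epsilon^2n)$. Since $|S|\le n^{0.8}$,
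$$\sigma\le|S\cap F|+\frac{L^2|S|^2}{\epsilon^2n}\le|S\cap F|+\frac\epsilon4|S|.\tag{12}$$

For each full class $C_{j,\kappa}$ with $j\in J$ whose pair is not closed by $S$, choose a member of $\mathcal X_{j,\kappa}$ that $S$ misses. Let $X$ be the union of the chosen sets. Then $|X|\le\sum_{j\in J}t_jx_j\le\epsilon\sigma/4$.

We claim that $T\subseteq S\cup F\cup X$. Let $e\in T\setminus S$, so that $S+e$ violates (I2) or (I3).

* Suppose that it violates (I2) at scale $j$. Then $S$ satisfies (I2) with equality and $e\in F_j$, so $e\in F$.
* Suppose that it violates (I3) at $(j,\kappa)$. Then $C_{j,\kappa}$ is full, and $|S|\ge g_j$ by (G3), so $j\in J$. If $e\in C_{j,\kappa}$, then $e\in F$. Otherwise $|S\cap C_{j,\kappa}|>s_j$, so $S$ does not close the pair. Since $S+e$ does, $e$ lies in the chosen member, and $e\in X$.

This proves the claim. Applying (I2) to $T$ gives $|T\cap F_j|\le t_js_j+k_j$. If $S$ satisfies (I2) with equality at scale $j$, the right side equals $|S\cap F_j|$. For the other $j\in J$, it is at most $|S\cap F_j|+k_j$, where $k_j=\epsilon g_j/8\le\epsilon|S|/8$. These values $k_j$ grow geometrically, so they sum to at most $\epsilon|S|/4$. Using (12) and $\sigma\le2|S|$,
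$$|T|\le|S\setminus F|+\sigma+\frac\epsilon4|S|+\frac\epsilon4\sigma\le(1+\epsilon)|S|.\qquad\Box$$

**Lemma 6.** *For good data, $f_{avg}(\pi^{opt})\ge L/4$.*

*Proof:* By (G1), every class $C_{j,\kappa}$ has a subset $U$ of size $k_j/2$. By (G2), $U$ has at most $s_i$ items in any class of a scale $i\ne j$. By (G3), it does not close $(j,\kappa)$. So $U\in\mathcal I$.

Since $\mathcal I$ is a $2$-system, any independent set of size at most $k_j/4$ can be extended to size $k_j/4$ using items of $U$. Taking $j=L$ shows that independent sets can be padded to any size up to $s_L$.

For $j=1,\dots,L$, pad the selected set to size $s_j$, which reveals $K_j$. Then add items of $C_{j,K_j}$ until the size is $k_j/4\le s_{j+1}$. Scale $j$ contributes at least $\big(s_j+(k_j/4-s_j)\big)/k_j=1/4$. $\Box$

### 4.3. The Lower Bound

**Theorem 3.** *Fix $p>1$ and $\alpha\in(0,1]$. There is $c>0$ such that the following holds for every sufficiently large power of two $n$. Suppose that a randomized algorithm has ratio $\alpha$ on all $n$-item instances with a $p$-system constraint, and makes at most $2^{\sqrt n}$ independence queries in expectation. Then it makes more than $cn\log n$ value queries in expectation on some instance. This holds even if $f(\cdot,\phi)$ is monotone and submodular for every realization $\phi$.*

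*Proof:* Use the construction above with $\epsilon\le\min\{p-1,\alpha/24\}$, and put $Q=\epsilon^2nL/16$. Suppose, for a contradiction, that the algorithm makes at most $\epsilon Q$ value queries in expectation on every instance.

Modify the algorithm so that it halts before exceeding $Q$ value queries or $n2^{\sqrt n}$ independence queries. On good data, Markov's inequality shows that this costs at most $2L(\epsilon+1/n)$ in expected utility. In addition, let it test the enlarged set before each selection and halt if that set is dependent. We show that the modified algorithm has expected utility at most $3\epsilon L+o(L)$ on random hidden data. For this purpose we may fix its coins.

**An idealized execution.** A value query $(e,\psi)$ *targets* the pair $(j,\kappa)$ if $\psi$ contains at least $s_j$ states and $K_j(\psi)=\kappa$. We run the algorithm against an oracle that uncovers the hidden data gradually, by the following rules.

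1. On a value query, uncover whether $\lambda_j(e)=\kappa$ for each targeted pair, and return the true answer (11).
2. Once an item has been the subject $e$ of $\lceil n^{0.1}\rceil$ value queries, uncover all its labels.
3. Once a pair has been targeted $\epsilon n/8$ times, call it *exposed*, and uncover $C_{j,\kappa}$ and $\mathcal X_{j,\kappa}$.
4. Answer independence queries by (I1)–(I3), ignoring all unexposed pairs.

At most $8Q/(\epsilon n)\le L$ pairs of each scale become exposed. So a label that has not been found has at most $\lceil n^{0.1}\rceil+L\le m_j/2$ excluded values. Given $\Phi$ and everything uncovered so far, these labels are independent and uniform over their remaining values. Each of them thus equals a given $\kappa$ with conditional probability at most $2/m_j$.

**Independence queries reveal nothing further.** Let $\mathcal E_1$ be the event that every independence query $S$ with $|S|\le r$ satisfies $|S\cap C_{j,\kappa}|\le s_j$ for all pairs that are unexposed at that time.

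Fix a pair $(j,\kappa)$ and an index $t$. Follow the execution until it ends, or the pair is about to be exposed, or the $t$-th independence query $S$ is made. In the last case, if $|S|\le r$, also uncover $\lambda_j$ on $S$. A new member of $C_{j,\kappa}$ can be found only in three ways:

* by a query that targets the pair, at most $\epsilon n/8$ times;
* by rule 2, at most $Q/n^{0.1}$ times;
* in the final step, at most $r$ times.

These are at most $\epsilon n/4$ trials, each with conditional success probability at most $2/m_j$. The number of members found is therefore dominated by a binomial variable of mean $s_j/2$. By the Chernoff bound, it exceeds $s_j$ with probability at most $\exp(-s_j/6)$.

There are at most $nL$ pairs and $n2^{\sqrt n}+n$ indices, and $s_j\ge n^{0.7}$. Hence $\Pr[\mathcal E_1]=1-o(1)$. On $\mathcal E_1$ all idealized answers are correct, so the idealized and real executions coincide.

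**Unexposed pairs get closed.** Let $\mathcal E_2$ be the event that, for every $j$, if $(j,K_j)$ is unexposed when the selected set reaches size $s_{j+1}$, then that set closes $(j,K_j)$. At that moment, nothing about $\mathcal X_{j,K_j}$ has been uncovered. The selected set has size $4g_j$, so it misses some member with probability at most
$$\lceil\exp(3y_j)\rceil\,(1-4g_j/n)^{x_j}\le2\exp(-y_j).$$
Hence $\Pr[\mathcal E_2]=1-o(1)$.

Call scale $j$ *won* if $(j,K_j)$ becomes exposed while fewer than $s_{j+1}$ items are selected. Suppose that $\mathcal E_1$ and $\mathcal E_2$ hold and that scale $j$ is not won. Then the output $A$ satisfies $|A\cap C_{j,K_j}|\le s_j$:

* If $|A|<s_{j+1}$, the pair is never exposed. Since $A$ is empty or was itself an independence query, $\mathcal E_1$ applies.
* If $|A|\ge s_{j+1}$, then $A$ closes the pair by $\mathcal E_2$, and (I3) applies.

Such a scale contributes at most $2\epsilon$ to the utility. A won scale contributes at most $1+2\epsilon$.

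**Few scales are won.** Credit a value query to scale $j$ if it targets $(j,K_j)$ while fewer than $s_{j+1}$ items are selected. A won scale has at least $\epsilon n/8$ credits.

Consider a query made when $a$ items are selected. At most one scale satisfies $s_j\le a<s_{j+1}$. If $a<s_j$, then $K_j$ is uniform given the history, because the history depends on $\Phi$ only through the $a$ observed states. The query then targets $(j,K_j)$ with probability at most $1/m_j$. So each query earns at most $1+L/n^{0.2}\le2$ credits in expectation. The expected number of won scales is therefore at most $16Q/(\epsilon n)=\epsilon L$.

The modified algorithm thus has expected utility at most $3\epsilon L+o(L)$. By Lemma 4, the same bound holds for some fixed good data. By Lemma 5, these data define a $p$-system. On this instance, the original algorithm has expected utility at most $5\epsilon L+o(L)<\alpha L/4$. This contradicts Lemma 6. Since $\epsilon Q=\Omega(n\log n)$, the theorem follows. $\Box$

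## 5. Conclusion

The guarantee of adaptive greedy is attainable, up to a factor $1-\epsilon$, in linear time for all matroids and extendible systems. For $p$-systems with $p>1$, a constant ratio costs $\Theta(n\log n)$ value queries, although the non-adaptive problem remains linear.

The lower bound concerns the standard oracle for the marginal utility of one item. We do not know whether it extends to an oracle for the marginal utility of a set. It also remains open whether full adaptive submodularity restores linear time for $p$-systems, and whether $O(n\log\frac1\epsilon)$ queries suffice in Theorem 1.

## Appendix

*Proof of Lemma 4:* The size of $C_{j,\kappa}$ is binomial with mean $k_j\ge n^{0.7}$. For $i\ne j$, the size of $C_{i,\kappa'}\cap C_{j,\kappa}$ is binomial with mean $k_ik_j/n\ge n^{0.4}$. There are polynomially many such variables, so Chernoff bounds give (G1) and (G2) with probability $1-o(1)$.

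For (G3), it suffices to consider sets of size exactly $g_j$. Such a set misses a given member of $\mathcal X_{j,\kappa}$ with probability $(1-g_j/n)^{x_j}\ge\exp(-2y_j)$. It therefore closes $(j,\kappa)$ with probability at most
$$\big(1-\exp(-2y_j)\big)^{\exp(3y_j)}\le\exp\big(-\exp(n^{0.4})\big).$$
A union bound over at most $2^n$ sets and $nL$ pairs completes the proof. $\Box$
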